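\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Multi-channel Opportunistic Access beyond Positive Correlation: Sharp Conditions for the Optimality of the Greedy Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user senses $k$ of $n$ independent, statistically identical two-state Markov channels in every slot and earns one unit for each sensed channel that is good. Ahmad and Liu proved that the greedy policy is optimal when the correlation coefficient $p_{11}-p_{01}$ is nonnegative. We prove the same conclusion, for all $n$ and $k$ and every horizon, discount factor and initial state, whenever $p_{11}-p_{01}\ge-\lambda^*$. Here $\lambda^*\approx0.635$ is defined by an explicit series, and no larger constant is possible. We then allow the number of sensed channels to vary with time and give the user noisy signals about all channels. For this larger class of restless bandits with multiple plays we find a necessary and sufficient condition on the transition probabilities and the discount factor for the greedy policy to be always optimal. Every positively correlated channel satisfies it.
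\end{abstract}

\section{Introduction}\label{sec:intro}

We study the following control problem. Each of $n$ independent Markov chains moves between a good state $1$ and a bad state $0$, with common transition probabilities $p_{ij}$. In every slot a user picks $k$ chains, learns their states, and is paid the number of good ones among them. The goal is to maximize the expected discounted sum of these payments.

Because the other chains are hidden, this is a partially observed Markov decision problem \cite{SS}. Because they keep moving, it is also a restless bandit with multiple plays \cite{Whittle}. In opportunistic spectrum access the chains are wireless channels, and $k$ is the number that the radio can sense and use at once. The greedy (or myopic) policy senses the $k$ channels most likely to be good. It attaches no value to what it learns, and the question is when this costs nothing.

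Zhao, Krishnamachari and Liu \cite{ZKL} proved that the greedy policy is optimal for $n=2$. For positively correlated channels, $p_{11}\ge p_{01}$, optimality was proved by Ahmad et al.\ \cite{ALJZK} for $k=1$ and by Ahmad and Liu \cite{AL} for every $k$. Less is known when $p_{11}<p_{01}$. The policy is then optimal if $k=1$ and $n\le3$ \cite{ALJZK}, if $k=n-1$ \cite{LZ}, or if the discount factor satisfies $\beta\le1/2$ \cite{ALJZK,LLA}. It can fail for $k=1$ and $n=4$ \cite{ALJZK}. Conditions of the form $\beta|p_{11}-p_{01}|\le1/2$, which come from summing a geometric series, have been given for related models \cite{WCLA}. See \cite{NM} for a survey.

We determine how far the lower bound on $p_{11}-p_{01}$ in the theorem of \cite{AL} can be reduced with the model and the conclusion unchanged. It can be reduced from $0$ to $-\lambda^*\approx-0.635$ and no further (Theorem~\ref{thm:main}). We also treat a more general model, with a time-varying sensing budget and with side observations such as the output of a coarse wideband detector. There we find exactly the triples $(p_{01},p_{11},\beta)$ for which the greedy policy is always optimal (Theorem~\ref{thm:side}). This extends \cite{AL} even for positively correlated channels, since side observations destroy the fixed ordering of the channels on which that proof rests.

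Section~\ref{sec:problem} states the two problems and Section~\ref{sec:prelim} sets up the dynamic program. Section~\ref{sec:opt} proves the theorems, with two longer arguments left to the Appendix. Section~\ref{sec:disc} discusses their scope, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:problem}

The slots are $t=1,\dots,T$, and the channels change state between slots. Let $\omega_i(t)$ be the conditional probability that channel $i$ is good when the user makes its choice in slot $t$. We call it the belief of channel $i$. The initial channel states are independent, and $\bar\omega(1)\in[0,1]^n$ is arbitrary. The channels stay conditionally independent, so $\bar\omega(t)$ is an information state.

The user senses a set $A_t$ of $k$ channels, where $1\le k<n$ (the case $k=n$ is trivial). Sensing replaces the belief of each channel in $A_t$ by its state. The transition to the next slot then maps every belief $s$ to
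\[
\tau(s)=sp_{11}+(1-s)p_{01}=p_{01}-\lambda s,\qquad\text{where }\lambda:=p_{01}-p_{11}.
\]
Thus $\lambda>0$ means negative correlation. For $0\le\beta\le1$ the problem of \cite{AL} is
\[
\text{(P):}\qquad\max_\pi\ \E^\pi\Big[\sum_{t=1}^T\beta^{t-1}\sum_{i\in A_t}\omega_i(t)\Big],
\]
where a policy $\pi$ may use all past observations.

Problem (P$^+$) has the same objective and two more features.
\begin{itemize}
\item The user senses $k_t$ channels in slot $t$, for a given sequence with $1\le k_t<n$.
\item In each slot $t\ge2$, before the choice is made, every channel emits a signal. The signal has density $f_t^x$, with respect to some measure $\nu_t$, when the channel is in state $x$. Given the channel states, all signals are independent. The densities are the same for all channels and are otherwise arbitrary.
\end{itemize}
We write $\sigma_t(s)$ for the random posterior that the signal produces from a prior $s$. It satisfies $\E\sigma_t(s)=s$, $\sigma_t(0)=0$ and $\sigma_t(1)=1$. Problem (P) is the case with $k_t=k$ and no signals, that is, $\sigma_t(s)=s$.

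\section{Preliminaries}\label{sec:prelim}

For a vector $a$ of probabilities, let $X(a)$ be a vector of independent Bernoulli variables with means $a$. The maps $\tau$ and $\sigma_t$ act on vectors coordinatewise, with independent signals. The dynamic program is
\begin{align*}
V_t(\bar\omega)&=\max_{|A|=k_t}Q_t(\bar\omega;A),\qquad
Q_t(\bar\omega;A)=\sum_{i\in A}\omega_i+\E\,U_t\big(X(\bar\omega_A),\bar\omega_{A^c}\big),\\
U_t(\bar v)&=\beta\,\E\,V_{t+1}\big(\sigma_{t+1}(\tau(\bar v))\big)\quad(t<T),\qquad U_T=0 .
\end{align*}
The greedy policy senses $k_t$ channels with the largest beliefs. We call it \emph{optimal at time $t$} if this choice attains the maximum above for every $\bar\omega$. The functions $V_t$ and $U_t$ are symmetric, so ties may be broken arbitrarily.

They are also convex in each coordinate, a standard property \cite{SS} that follows here by backward induction. Indeed, $Q_t$ is affine in each sensed coordinate and inherits convexity in the others from $U_t$. Moreover, if $g$ is convex, then so is
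\[
s\mapsto\E g(\sigma_t(s))=\int\ell\,g(sf_t^1/\ell)\,d\nu_t,\qquad\ell=sf_t^1+(1-s)f_t^0,
\]
because the integrand is the perspective of $g$ composed with an affine map.

We use the following notation.
\begin{itemize}
\item $\gamma=\beta|\lambda|$.
\item $\Gamma g(y)=yg(1)+(1-y)g(0)-g(y)$. The operator $\Gamma$ annihilates affine functions. If $g$ is convex, then $\Gamma g$ is concave, nonnegative, and zero at $0$ and $1$.
\item $K(s,z)=\min\{s,z\}-sz$ and, for $0<z<1$,
\[
\varphi_z(s)=\frac{K(s,z)}{z(1-z)}=\min\Big\{\frac sz,\ \frac{1-s}{1-z}\Big\}.
\]
Every nonnegative concave function $h$ on $[0,1]$ satisfies
\begin{equation}\label{eq:tent}
h(s)\ge h(z)\,\varphi_z(s).
\end{equation}
\item $I_t(\cdot\,;v)=\Gamma[U_t(\cdot,v)]$ for $v\in[0,1]^{n-1}$. Thus $I_t(y;v)$ is the value of learning, at the end of slot $t$, the state of a channel with belief $y$ when the other beliefs are $v$.
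\item Given a time $t$ and vectors $a\in[0,1]^{k_t-1}$ and $u\in[0,1]^{n-k_t-1}$,
\begin{equation}\label{eq:h}
h_b(y)=\E\,I_t\big(y;\,b,X(a),u\big),\qquad b=0,1 .
\end{equation}
These two functions are also concave, nonnegative, and zero at $0$ and $1$.
\end{itemize}

\section{Optimality of the Greedy Policy}\label{sec:opt}

For $0\le\lambda\le1$ let
\[
\Phi(\lambda)=\sum_{j=0}^\infty\lambda^{2j+1}\prod_{l=1}^{j}\frac{1+\lambda^{2l-1}}{1+\lambda}.
\]
Each term increases with $\lambda$, so the equation $\Phi(\lambda^*)=1$ has a unique root. Numerically $\lambda^*\approx0.635$. The proofs use only the bound $\lambda^*<0.64$, which follows from $\Phi(0.64)>0.64+0.262+0.082+0.022>1$.

\begin{theorem}\label{thm:main}
If $p_{11}-p_{01}\ge-\lambda^*$, the greedy policy is optimal for Problem (P) for all $n$, $k$, $T$, all $\beta\in[0,1]$ and all initial states. The constant is best possible: for every $\lambda\in(\lambda^*,1]$ there is an instance of (P) with $p_{11}-p_{01}=-\lambda$ in which the greedy policy is not optimal.
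\end{theorem}

\begin{theorem}\label{thm:side}
Fix $p_{01}$, $p_{11}$ and $\beta$. The greedy policy is optimal in every instance of Problem (P$^+$) with these parameters if and only if either $p_{11}\ge p_{01}$ or
\begin{equation}\label{eq:Lambda}
\Lambda:=\sum_{j=1}^\infty\gamma^{\,j}\prod_{i=1}^{j-1}\big(1-\tau^i(1)\big)\le1,
\end{equation}
where $\tau^i$ is the $i$-th iterate of $\tau$.
\end{theorem}

Both proofs compare the value of information with the reward given up to obtain it. The first lemma reduces optimality to the following condition on \eqref{eq:h}:
\[
(H_t):\qquad h_1(y)\le1-y\quad\text{for all }y\in(0,1),\ a\in[y,1]^{k_t-1},\ u\in[0,1]^{n-k_t-1}.
\]
Exchanging two channels and cancelling a symmetric bilinear term is a device of \cite{ALJZK,AL}. We apply it to the optimal value function instead of the value of a fixed ordering.

\begin{lemma}\label{lem:exch}
Let $Q(x,y)$ be the value of $Q_t$ when the sensed channels have beliefs $(x,a)$ and the others have beliefs $(y,u)$. Then
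\begin{equation}\label{eq:exch}
Q(x,y)-Q(y,x)=x-y+\big[yh_1(x)-xh_1(y)\big]+\big[(1-y)h_0(x)-(1-x)h_0(y)\big].
\end{equation}
If $(H_t)$ holds, the greedy policy is optimal at time $t$.
\end{lemma}

\begin{proof}
By the definition of $I_t$,
\[
Q(x,y)=\sum_ia_i+x+\E\,U_t\big(X(x,y,a),u\big)-xh_1(y)-(1-x)h_0(y).
\]
The expectation is symmetric in $x$ and $y$, which gives \eqref{eq:exch}.

Take a set that is not greedy. Let $y$ be the smallest belief in it and $x>y$ the largest belief outside it. If $y=0$, then \eqref{eq:exch} equals $x+h_0(x)>0$. If $y>0$, then \eqref{eq:tent} gives $(1-y)h_b(x)\ge(1-x)h_b(y)$ for $b=0,1$, and therefore
\[
Q(x,y)-Q(y,x)\ge(x-y)\Big(1-\frac{h_1(y)}{1-y}\Big)\ge0 .
\]
So exchanging the two channels does not lower $Q_t$. It strictly raises the sum of the sensed beliefs, so finitely many exchanges lead to a greedy set.
\end{proof}

Next we describe how $V_{t+1}$ depends on one channel. Let $\omega\in[0,1]^{n-1}$ hold the beliefs of the other channels at time $t+1$. Split it into its $k_{t+1}-1$ largest entries $a$, the next largest entry $\theta$, and the rest $u$. We call the channel with belief $\theta$ the \emph{pivot}. In Lemmas \ref{lem:D}--\ref{lem:exact}, $h_0$ and $h_1$ are the functions \eqref{eq:h} at time $t+1$ for these $a$ and $u$.

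\begin{lemma}\label{lem:D}
Suppose that the greedy policy is optimal at time $t+1$. Then $V_{t+1}(s,\omega)$ is an affine function of $s$ plus a function $D(s)\ge0$, where $D(s)=0$ for $s\ge\theta$ and
\begin{equation}\label{eq:D}
D(s)=\theta-s+sh_1(\theta)-\theta h_1(s)+(1-s)h_0(\theta)-(1-\theta)h_0(s)\qquad\text{for }s\le\theta .
\end{equation}
If $0<z<1$, $zc\le1$ and $h_0(z),h_1(z)\le z(1-z)c$, then $\Gamma D(z)\le z(1-z)[1+(1-z)c]$.
\end{lemma}

\begin{proof}
The value is $Q(s,\theta)$ for $s\ge\theta$, and it is $Q(\theta,s)\ge Q(s,\theta)$ for $s\le\theta$. Since $Q(s,\theta)$ is affine in $s$, the first claim follows from \eqref{eq:exch}. Note that $D(1)=0$ and $D(0)=\theta+h_0(\theta)$.

If $\theta\le z$, concavity gives $h_0(\theta)\le(1-\theta)h_0(z)/(1-z)\le(1-\theta)zc$. Using $zc\le1$,
\[
\Gamma D(z)=(1-z)D(0)\le(1-z)[\theta+(1-\theta)zc]\le(1-z)[z+(1-z)zc].
\]
If $\theta>z$, put $\varphi=\varphi_z(\theta)=(1-\theta)/(1-z)$. Then $h_1(\theta)\ge\varphi h_1(z)$ and $\theta-z\varphi\ge0$, so
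\begin{align*}
\Gamma D(z)&=z(1-\theta)+\theta h_1(z)-zh_1(\theta)+(1-\theta)h_0(z)\\
&\le z(1-z)\big[\varphi+(\theta-z\varphi)c+(1-\theta)c\big]=z(1-z)\big[c+\varphi(1-zc)\big].
\end{align*}
The claim follows because $\varphi\le1$ and $zc\le1$.
\end{proof}

The next lemma carries a bound on the value of information back by one slot.

\begin{lemma}\label{lem:back}
Let $\lambda\ne0$ and let the greedy policy be optimal at time $t+1$. Suppose that $I_{t+1}(s;v)\le s(1-s)c(s)$ for all $s\in(0,1)$ and all $v$, and put $\Psi(s)=s(1-s)[1+(1-s)c(s)]$. Let $0<y<1$ and $z=\tau(y)$. Assume that either
\begin{itemize}
\item[(i)] there are no signals and $zc(z)\le1$, or
\item[(ii)] $sc(s)\le1$ for all $s$, and $\Psi$ is concave.
\end{itemize}
Then $I_t(y;v)\le\gamma\,y(1-y)\,[1+(1-z)c(z)]$ for all $v$.
\end{lemma}

\begin{proof}
The point $z$ lies strictly between $p_{11}$ and $p_{01}$, so $0<z<1$. Write $\sigma=\sigma_{t+1}$ and $\omega=\sigma(\tau(v))$. Let $g(s)=\E V_{t+1}(\sigma(s),\omega)$ and $F=\Gamma g$. Since $\sigma(z)$ has mean $z$ and is independent of $\omega$,
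\[
F(z)=\E\big[\Gamma[V_{t+1}(\cdot,\omega)](\sigma(z))\big]\le\E\,\Psi(\sigma(z))\le\Psi(z).
\]
The first inequality is Lemma~\ref{lem:D}. The second is trivial in case (i). In case (ii) it is Jensen's inequality, with $\Psi$ extended to $0$ and $1$ by continuity.

Now $U_t(y,v)=\beta g(\tau(y))$ and $z=yp_{11}+(1-y)p_{01}$. Applying \eqref{eq:tent} to $F$ gives
\begin{align*}
I_t(y;v)&=\beta\big[F(z)-yF(p_{11})-(1-y)F(p_{01})\big]\\
&\le\beta F(z)\big[1-y\varphi_z(p_{11})-(1-y)\varphi_z(p_{01})\big]=\gamma\,y(1-y)\frac{F(z)}{z(1-z)} .
\end{align*}
The last step uses $|z-p_{11}|=|\lambda|(1-y)$ and $|z-p_{01}|=|\lambda|y$.
\end{proof}

Without signals the same step can be done exactly.

\begin{lemma}\label{lem:exact}
Suppose that there are no signals, that $\lambda>0$, and that the greedy policy is optimal at time $t+1$. Take $\omega=\tau(v)$, with pivot belief $\theta=\tau(v_*)$. If $h_b=\sum_jm_b(j)K(\cdot,u_j)$ for $b=0,1$, where $u_j=\tau(v_j)\le\theta$, then
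\begin{equation}\label{eq:exact}
I_t(\cdot\,;v)=\gamma\Big(1-\sum_ju_jm_1(j)\Big)K(\cdot,v_*)+\gamma\sum_j\big(\theta m_1(j)+(1-\theta)m_0(j)\big)K(\cdot,v_j).
\end{equation}
\end{lemma}

\begin{proof}
Substituting $K(s,u_j)=u_j(1-s)-(u_j-s)^+$ in \eqref{eq:D} gives
\[
D(s)=\Big(1-\sum_ju_jm_1(j)\Big)(\theta-s)^++\sum_j\big(\theta m_1(j)+(1-\theta)m_0(j)\big)(u_j-s)^+ .
\]
We have $I_t(\cdot\,;v)=\beta\,\Gamma(D\circ\tau)$ and $(\tau(x)-\tau(y))^+=\lambda(y-x)^+$. Finally, $\Gamma$ maps the function $y\mapsto(y-x)^+$ to $K(\cdot,x)$.
\end{proof}

These four lemmas settle Problem (P$^+$).

\begin{proof}[Proof of Theorem~\ref{thm:side}]
\emph{Sufficiency.} We show by backward induction that $I_t(y;v)\le1-y$ for all $y$ and $v$. This gives $(H_t)$, and Lemma~\ref{lem:exch} then gives optimality at time $t$. We have $I_T=0$, and $I_t=0$ for all $t$ if $\lambda=0$.

If $\lambda<0$, apply Lemma~\ref{lem:back}(ii) with $c(s)=1/s$, for which $\Psi(s)=1-s$. It gives $I_t(y;v)\le\gamma y(1-y)/z\le1-y$, because $z=p_{01}+|\lambda|y\ge\gamma y$.

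If $\lambda>0$, define polynomials by
\begin{equation}\label{eq:c}
c_0=0,\qquad c_{m+1}(y)=\gamma\,[1+(1-z)c_m(z)],\quad z=\tau(y).
\end{equation}
Then $c_m(1)$ is the $m$-th partial sum of $\Lambda$. Assume $\Lambda\le1$. We claim that on $[0,1]$
\[
0\le c_m'\le c_m\le1,\qquad c_m''\le0 .
\]
This holds for $m=0$. If it holds for $m$, then
\[
c_{m+1}'(y)=\gamma\lambda\,[c_m(z)-(1-z)c_m'(z)]\in[0,\gamma],\qquad
c_{m+1}''(y)=\gamma\lambda^2[(1-z)c_m''(z)-2c_m'(z)]\le0,
\]
and $\gamma\le c_{m+1}(y)\le c_{m+1}(1)\le1$. This proves the claim. For $c=c_m$,
\[
\Psi''(s)=-2+(6s-4)c(s)+2(1-s)(1-3s)c'(s)+s(1-s)^2c''(s).
\]
The last term is nonpositive. The second and third terms are each at most $2$, and they are never both positive. So $\Psi$ is concave, and Lemma~\ref{lem:back}(ii) gives inductively $I_t(y;v)\le y(1-y)c_{T-t}(y)\le1-y$.

\emph{Necessity.} Let $\lambda>0$ and $\Lambda>1$, and suppose that the greedy policy is optimal in every instance. It is then optimal at every time, since the tail of an instance is an instance. Choose $T$ and $y\in(0,1)$ with $yc_{T-1}(y)>1$, and put $s_t=\tau^{t-1}(y)$. Take $n=2^T$, $k_t=2^{t-1}$ and no signals. We claim that
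\[
I_t(\cdot\,;v)=c_{T-t}(s_t)\,K(\cdot,s_t)\quad\text{if fewer than $2^t$ entries of $v$ differ from $s_t$.}
\]
This is clear for $t=T$. For $t<T$, fewer than $k_{t+1}$ entries of $\tau(v)$ differ from $s_{t+1}$ and at least $k_{t+1}$ equal it. Hence $\theta=s_{t+1}$. Each vector $(b,X(a),u)$ has fewer than $2^{t+1}$ entries different from $s_{t+1}$, so by induction $h_0=h_1=c_{T-t-1}(\theta)K(\cdot,\theta)$. Now \eqref{eq:exact} and \eqref{eq:c} prove the claim.

In the initial state $(1,y,\dots,y)$, equation \eqref{eq:exch} gives
\[
Q(1,y)-Q(y,1)=1-y-h_1(y)=(1-y)\big(1-yc_{T-1}(y)\big)<0 .
\]
The greedy action is therefore not optimal, a contradiction.
\end{proof}

Theorem~\ref{thm:side} does not imply Theorem~\ref{thm:main}. For example, $p_{11}=0$, $p_{01}=0.62$ and $\beta=1$ give $\Lambda\ge0.62+0.62^2>1$. In the instance just constructed, the pivot in every slot is a channel that has never been sensed. With a constant budget and $y$ near $1$, this is unlikely to happen in two consecutive slots, although it can happen in every second slot. That is why the series $\Phi$ takes the place of $\Lambda$. The next two lemmas make this precise and are proved in the Appendix.

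\begin{lemma}\label{lem:key}
Consider Problem (P) with $\beta=1$, $0<\lambda\le\lambda^*$ and $p_{01}<1$. If $(H_{t+1}),\dots,(H_T)$ hold, then so does $(H_t)$.
\end{lemma}

\begin{lemma}\label{lem:counter}
Let $\beta=1$, $p_{11}=0$ and $p_{01}=\lambda>\lambda^*$. Then the greedy policy is not optimal in some instance of Problem (P).
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $\lambda\le0$ is the theorem of \cite{AL}, and it is also contained in Theorem~\ref{thm:side}. Let $0<\lambda\le\lambda^*$, and first take $\beta=1$. Condition $(H_T)$ is trivial. If $p_{01}<1$, Lemmas \ref{lem:key} and \ref{lem:exch} give optimality at all times. The case $p_{01}=1$ follows by a limit with $\lambda$ fixed, since each $Q_t(\bar\omega;A)$ is continuous in $(p_{01},p_{11})$.

For general $\beta$, let $J_m^\pi$ be the expected undiscounted reward of $\pi$ in the first $m$ slots. The objective of (P) equals
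\[
\sum_{m=1}^{T-1}(\beta^{m-1}-\beta^m)J_m^\pi+\beta^{T-1}J_T^\pi .
\]
The coefficients are nonnegative and the greedy policy maximizes every $J_m^\pi$, so it maximizes the sum. Lemma~\ref{lem:counter} shows that the constant is best possible.
\end{proof}

\section{Discussion}\label{sec:disc}

The sufficient conditions do not involve $T$. Letting $T\to\infty$ therefore gives optimality for the infinite horizon discounted reward. Under the hypothesis of Theorem~\ref{thm:main} the greedy policy maximizes $J_T^\pi/T$ for every $T$, so it also maximizes the long-run average reward. Liu and Zhao \cite{LZ} showed that for identical channels Whittle's index policy is equivalent to the greedy policy. Theorem~\ref{thm:main} thus enlarges the family of restless bandits with multiple plays on which that index policy is exactly optimal.

Some restriction on negatively correlated channels is needed over an infinite horizon as well. We point this out because the infinite horizon condition printed in Table~I of the arXiv version of \cite{LLA} appears to exclude no channel when all sensed channels may be used. Take $k=1$, $p_{01}=1$, $p_{11}=0$ and the state $(1,y,y,y)$ with $0<y<1$. The greedy policy earns $1$ in odd slots and $1-y^{\min\{i,3\}}$ on average in slot $2i$. Sensing the second channel first, and then acting greedily, changes the total by $(1-y)(\beta y+\beta^3y^2-1)$. This is positive for $\beta=y=0.9$. The example is a variant of the four-channel counterexample in \cite{ALJZK}.

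The two theorems are sharp in different senses. Theorem~\ref{thm:side} decides every triple $(p_{01},p_{11},\beta)$ for Problem (P$^+$). Theorem~\ref{thm:main} gives the best bound on $p_{11}-p_{01}$ for Problem (P), and it is an exact criterion when $p_{11}=0$ and $\beta=1$. We do not determine the exact region for (P) when $p_{11}>0$ or $\beta<1$. Nor do we claim that $\lambda^*$ is best possible for the average reward alone.

The signals in (P$^+$) differ from the sensing errors studied in \cite{ZK}. Our sensed channels are still observed perfectly, and Lemma~\ref{lem:exch} depends on this. It also depends on the channels having two states. For sufficient conditions with more states, see \cite{OT}.

\section{Conclusion}\label{sec:concl}

Greedy sensing of $k$ out of $n$ identical two-state channels is optimal whenever their correlation coefficient is at least $-\lambda^*\approx-0.635$, and this constant cannot be improved. With arbitrary side observations and time-varying budgets, it is always optimal exactly when the channels are positively correlated or satisfy \eqref{eq:Lambda}. Both results come from bounding the value of learning the state of a single channel.

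\appendices

\section{Proof of Lemma~\ref{lem:key}}

Renumber the slots so that the condition to be proved is $(H_1)$. By Lemma~\ref{lem:exch} the greedy policy is optimal at times $2,\dots,T$. We have $\gamma=\lambda<0.64$. Put
\[
\delta=1-p_{01}>0,\qquad w=1-p_{11}=\lambda+\delta\in[\lambda,1].
\]
Fix $y$, $a$ and $u$ as in $(H_1)$.

\subsection*{Case 1: $y\le p_{01}$}

We show that the polynomials \eqref{eq:c} satisfy $c_m\le1/p_{01}$ on $[0,p_{01}]$. This is clear for $m=0,1$. Suppose that it holds for $m$, and let $x\le p_{01}$ and $z=\tau(x)$. Two steps of \eqref{eq:c}, with $1-\tau(z)=\delta+\lambda z$, give
\[
p_{01}c_{m+2}(x)\le p_{01}\lambda+\lambda^2(1-z)(1+\lambda z).
\]
The function $(1-z)(1+\lambda z)$ has slope in $[-2,0]$ on $[0,1]$. Its value at $1-\lambda$ is $\lambda(1+\lambda-\lambda^2)\le\frac54\lambda$. Since $z\ge\tau(p_{01})=(1-\delta)(1-\lambda)$,
\[
p_{01}c_{m+2}(x)\le(1-\delta)\lambda+\tfrac54\lambda^3+2\delta\lambda^2(1-\lambda)\le\lambda+\tfrac54\lambda^3<1 .
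\]
This proves the bound for all $m$. The map $\tau$ takes values in $[0,p_{01}]$, so Lemma~\ref{lem:back}(i) applies at every step back from $T$. It gives $h_1(y)\le y(1-y)c_{T-1}(y)\le1-y$.

\subsection*{Case 2: $y>p_{01}$}

\emph{Step 1: an exact formula for $I_t$.} We use the ordered-list description of the greedy policy from \cite{ZKL,LLA}. A \emph{list} $L$ consists of $n-1$ labeled channels, arranged in nondecreasing order of their beliefs $v_j$ at the end of a slot. Their beliefs $u_j=\tau(v_j)$ in the next slot are then nonincreasing. The $k$-th channel is the pivot, with $\theta=u_k$. For $b\in\{0,1\}$ form a random list $L^b$ as follows. Sense the first $k-1$ channels, and treat the pivot as sensed with outcome $b$. Then put the sensed channels with outcome $0$ first, the unsensed channels next in reverse order, and the sensed channels with outcome $1$ last.

Define weights by $\mu_T=0$ and
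\begin{equation}\label{eq:mu}
\mu_t(j;L)=\begin{cases}
0,&j<k,\\
\lambda\big(1-\sum_{i>k}u_im_1(i)\big),&j=k,\\
\lambda\big(\theta m_1(j)+(1-\theta)m_0(j)\big),&j>k.
\end{cases}
\end{equation}
Here $m_b(j)$ is the expected weight $\mu_{t+1}$ that the $j$-th channel of $L$ has in $L^b$. We claim that
\begin{equation}\label{eq:rep}
I_t(\cdot\,;v)=\sum_j\mu_t(j;L)K(\cdot,v_j)\qquad\text{and}\qquad\mu_t\ge0 .
\end{equation}
This is clear at $T$. Assume it at $t+1$. Since $K(\cdot,0)=K(\cdot,1)=0$, the functions \eqref{eq:h} at time $t+1$ are $h_b=\sum_{j>k}m_b(j)K(\cdot,u_j)$. The formula at $t$ is then \eqref{eq:exact}. Moreover $\theta\le p_{01}<1$, and $\sum_{j>k}u_jm_1(j)=h_1(\theta)/(1-\theta)\le1$ by $(H_{t+1})$. Hence $\mu_t\ge0$.

\emph{Step 2: the block.} Return to the vectors $a$ and $u$ of $(H_1)$. Condition on $X(a)$, and let $S$ be the sum of its entries. Arrange $(1,X(a),u)$ in a list $L_1$, with the $k-1-S$ sensed zeros first, the channels of $u$ next, and the $S+1$ sensed ones last. From now on we consider only lists reachable from $L_1$ by steps $L\mapsto L^b$. The \emph{block} of such a list is the set of channels of $u$ that have not yet been sensed. It always occupies consecutive positions.

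Put $s_t=\tau^{t-1}(y)\in(0,1)$, and for a list at time $t$ let
\[
M_t(L)=\sum_{j\in\text{block}}\varphi_{s_t}(v_j)\,\mu_t(j;L).
\]
By \eqref{eq:rep}, the quantity $h_1(y)$ in $(H_1)$ equals $y(1-y)\E M_1(L_1)$. We must therefore show that
\begin{equation}\label{eq:goal}
\E M_1(L_1)\le1/y .
\end{equation}

Let $t<T$, $z=s_{t+1}$ and $M^b=\E M_{t+1}(L^b)$. Applying \eqref{eq:tent} to the concave function $\varphi_z\circ\tau$ gives $\varphi_{s_t}(v_j)\le\varphi_z(u_j)$. If the pivot of $L$ is outside the block, \eqref{eq:mu} then gives
\begin{equation}\label{eq:out}
M_t(L)\le\lambda\max\{M^0,M^1\}.
\end{equation}
Suppose that the pivot is in the block, and put $\varphi=\varphi_z(\theta)$. Since $u_j\ge z\varphi_z(u_j)$ and $m_1\ge0$, we have $\sum_{j>k}u_jm_1(j)\ge zM^1$. So
\[
M_t(L)\le\lambda\big[\varphi+(\theta-z\varphi)M^1+(1-\theta)M^0\big].
\]
The bracket equals $\varphi\,[1+(1-z)M^0]+(1-\varphi)M^b$, with $b=0$ if $\theta\le z$ and $b=1$ otherwise. Hence
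\begin{equation}\label{eq:in}
M_t(L)\le\lambda\max\big\{M^0,\ M^1,\ 1+(1-z)M^0\big\}.
\end{equation}

\emph{Step 3: consecutive pivots in the block.} Let
\[
\eta=\Pr\{\Bin(k-1,p_{01})\ge S+2\mid S\},
\]
where the binomial variable is independent of $S$. We claim that if the pivot of $L$ is in the block, then the pivot of $L^0$ is in the block with probability at most $\eta$.

The step from $L_1$ either empties the block or removes $S+1$ channels from it. So every later list with a nonempty block has at least $k+S+1$ channels outside the block.

Suppose that the pivots of $L$ and $L^0$ are both in the block. Exactly $k$ channels are sensed in the step from $L$ to $L^0$, so at least $S+1$ channels outside the block are unsensed in that step. They stand behind the pivot in $L$, hence behind the whole block. After the reversal they stand ahead of the block in $L^0$.

Let $N$ be the number of ones among the first $k-1$ channels of $L$. The $k-N$ sensed zeros also stand ahead of the block in $L^0$. At most $k-1$ channels can do so, since the pivot of $L^0$ is in the block. Thus $(S+1)+(k-N)\le k-1$, that is, $N\ge S+2$. The claim follows because $N$ is a sum of $k-1$ independent Bernoulli variables with means at most $p_{01}$.

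\emph{Step 4: constants.} The fixed point of $\tau$ is $s_*=p_{01}/(1+\lambda)<y$. We have $1-s_*=w/(1+\lambda)$ and $s_t=s_*+(-\lambda)^{t-1}(y-s_*)$. Hence
\[
1-s_t\le w_t:=\begin{cases}w(1+\lambda^{t-1})/(1+\lambda),&t\text{ even},\\ w/(1+\lambda),&t\text{ odd}.\end{cases}
\]
For all $t\ge1$ define
\[
B_t=\sum_{j\ge0}\lambda^{2j+1}\prod_{l=1}^jw_{t+2l-1},\qquad\text{so that}\qquad B_t=\lambda+\lambda^2w_{t+1}B_{t+2}.
\]
All $B_t$ with $t$ even equal $B_2$. Termwise comparison and $\Phi(\lambda)\le1$ give
\begin{equation}\label{eq:B}
\lambda\le B_2\le B_t\le B_1\le\lambda+w(\Phi(\lambda)-\lambda)\le1-(1-\lambda)p_{11}.
\end{equation}
Summing a geometric series gives $B_2\le(1+\lambda)\chi$, where $\chi=\lambda/(1+\lambda-\lambda^2)$. The number $\chi$ increases with $\lambda$. Evaluating at $0.64$ shows that
\begin{equation}\label{eq:num}
\chi<0.521,\qquad\lambda(1+\lambda)\chi<0.55,\qquad\lambda^2<0.55 .
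\end{equation}
Put $G=0.55\,w^2$. We claim that for all $t$
\begin{equation}\label{eq:G}
\lambda w_{t+1}\big(B_{t+1}-\lambda B_{t+2}+G\big)\le G .
\end{equation}
For odd $t$ we have $w_{t+1}\le w$ and $B_{t+1}-\lambda B_{t+2}\le(1-\lambda)B_2$. It is then enough that
\[
\lambda(1-\lambda^2)\chi\le0.55\,w(1-\lambda w).
\]
For even $t$ we have $w_{t+1}=w/(1+\lambda)$ and $B_{t+1}-\lambda B_{t+2}\le(\lambda+\lambda^2)-\lambda^2=\lambda$. It is then enough that
\[
\lambda^2\le0.55\,w(1+\lambda-\lambda w).
\]
Both right-hand sides are concave in $w$, and both inequalities hold at $w=\lambda$ and at $w=1$ by \eqref{eq:num}. This proves \eqref{eq:G}.

We also need
\begin{equation}\label{eq:G2}
\frac G2\le(1-\lambda)^2+\delta w\le(1-\lambda)p_{11}+\frac{\delta}{p_{01}} .
\end{equation}
The first inequality follows from $w^2\le\lambda^2+2\delta w$ and $0.275\lambda^2<0.12<(1-\lambda)^2$. The second follows from $p_{11}=1-\lambda-\delta$ and $1/p_{01}\ge1+\delta$.

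\emph{Step 5: the bound for fixed $S$.} We prove by backward induction that every list at time $t$ satisfies
\begin{itemize}
\item[(A)] $M_t(L)\le B_t+\eta G$;
\item[(B)] $M_t(L)\le\lambda(B_{t+1}+\eta G)$ if the pivot of $L$ is outside the block.
\end{itemize}
By \eqref{eq:B} we have $\lambda B_{t+1}\le\lambda\le B_t$, so the bound in (B) is at most the bound in (A). Both hold at $T$, where $M_T=0$.

Assume them at $t+1$. Then $M^0,M^1\le B_{t+1}+\eta G$. With \eqref{eq:out} this proves (B), and hence (A) when the pivot is outside the block. It also bounds the first two terms of \eqref{eq:in}. For the third term, Step~3 and the induction hypothesis give
\[
M^0\le\eta(B_{t+1}+\eta G)+(1-\eta)\lambda(B_{t+2}+\eta G)\le\lambda B_{t+2}+\eta\big(B_{t+1}-\lambda B_{t+2}+G\big).
\]
By \eqref{eq:G},
\[
\lambda[1+(1-z)M^0]\le\lambda+\lambda^2w_{t+1}B_{t+2}+\eta G=B_t+\eta G .
\]
This completes the induction.

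\emph{Step 6: averaging over $S$.} All entries of $a$ are at least $y$, so $S$ stochastically dominates $\Bin(k-1,y)$. Hence $\E\eta\le\Pr\{Z\ge2\}$, where $Z=\Bin(k-1,p_{01})-\Bin(k-1,y)$ with independent terms. The variable $Z$ is a sum of $k-1$ independent steps in $\{-1,0,1\}$. The probabilities of the steps $+1$ and $-1$ have the ratio
\[
R=\frac{p_{01}(1-y)}{\delta\,y}<1 .
\]
Reversing all signs shows that $\Pr\{Z=j\}=R^j\Pr\{Z=-j\}$. Therefore $\Pr\{Z\ge2\}\le R^2(1-\Pr\{Z\ge2\})$, and
\[
\E\eta\le\frac{R^2}{1+R^2}\le\frac R2 .
\]
Combining this with (A), \eqref{eq:B} and \eqref{eq:G2},
\[
\E M_1(L_1)\le1-(1-\lambda)p_{11}+R\Big[(1-\lambda)p_{11}+\frac\delta{p_{01}}\Big]\le1+\frac{R\delta}{p_{01}}=\frac1y .
\]
This is \eqref{eq:goal}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:counter}}

Here $\tau(s)=\lambda(1-s)$. Suppose that the greedy policy is optimal in every instance, and hence at every time. For even $T$ and $y\in(0,1)$ put $s_t=\tau^{t-1}(y)$. Then $0<s_t<\lambda$ for $t\ge2$. Define $e_T=0$ and, for $t<T$,
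\[
e_t=\lambda[1+(1-s_{t+1})e_{t+1}]\quad(t\text{ odd}),\qquad e_t=\lambda e_{t+1}\quad(t\text{ even}).
\]
Then
\[
e_1=\sum_{j=0}^{T/2-1}\lambda^{2j+1}\prod_{l=1}^j(1-s_{2l}).
\]
As $y\to1$, the factor $1-s_{2l}$ tends to $(1+\lambda^{2l-1})/(1+\lambda)$. Since $\Phi(\lambda)>1$, we can fix $T$ and $y$ with $ye_1>1$. We take $n=Tk+1$ and let $k\to\infty$.

Define positive numbers by $\xi_1=1$, $\xi_{t+1}=\xi_t(\lambda-s_{t+1})$ for odd $t$, and $\xi_{t+1}=\xi_t$ for even $t$. Let $\Delta_t=3^tk^{2/3}$. Call $v\in[0,1]^{n-1}$ \emph{$t$-regular} if at least $(T-t)k$ of its entries equal $s_t$ and the following holds.
\begin{itemize}
\item For odd $t$: every entry is $0$ or at least $s_t$, the number of zeros is within $\Delta_t$ of $(1-\xi_t)k$, and there are at least $\lambda k-\Delta_t$ ones.
\item For even $t$: every entry is $1$ or at most $s_t$, the number of ones is within $\Delta_t$ of $(\lambda-\xi_t)k$, and there are at least $k$ zeros.
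\end{itemize}

Let $t<T$, let $v$ be $t$-regular and let $k$ be large. Split $\tau(v)$ into $(a,\theta,u)$ as in Section~\ref{sec:opt}. By Chebyshev's inequality, the sum of $X(a)$ is within $k^{2/3}$ of its mean with probability at least $1-k^{-1/3}$. We identify $\theta$ and check that on this event $v'=(b,X(a),u)$ is $(t+1)$-regular for both values of $b$. At most $k$ of the entries equal to $s_{t+1}$ are sensed, so enough of them remain.

\emph{Odd $t$.} The zeros of $v$, of which there are fewer than $k$, get belief $\lambda$. All other entries get belief at most $s_{t+1}$, and at least $k$ get exactly $s_{t+1}$. So $\theta=s_{t+1}$, and all entries of $u$ are at most $s_{t+1}$. The number of ones in $v'$ is within $\Delta_{t+1}$ of
\[
\lambda(1-\xi_t)k+s_{t+1}\xi_tk=(\lambda-\xi_{t+1})k .
\]
The other sensed channels are zeros of $v'$, and so are the ones of $v$. Together they number at least $(1+\xi_{t+1})k-\Delta_t-\Delta_{t+1}\ge k$.

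\emph{Even $t$.} At least $k$ entries of $\tau(v)$ have the largest possible value $\lambda$. So $\theta=\lambda$, and all entries of $a$ equal $\lambda$. The number of sensed ones is within $k^{2/3}+1$ of $\lambda k$. The zeros of $v'$ are the sensed zeros and the ones of $v$, so their number is within $\Delta_{t+1}$ of
\[
(1-\lambda)k+(\lambda-\xi_t)k=(1-\xi_{t+1})k .
\]
All other entries of $v'$ are at least $s_{t+1}$.

We now claim that for each $x\in[0,1]$
\begin{equation}\label{eq:limit}
I_t(x;v)\to e_tK(x,s_t)\quad\text{as }k\to\infty,\text{ uniformly over $t$-regular }v .
\end{equation}
For every $v$, regular or not, we have $\theta\le\lambda$. Lemma~\ref{lem:D} therefore gives
\begin{equation}\label{eq:ID}
I_t(x;v)=xD(0)-D(\tau(x))\le\theta+h_0(\theta).
\end{equation}
By induction $0\le I_t\le T-t$, a bound that does not depend on $k$.

Statement \eqref{eq:limit} is trivial at $T$. Assume it at $t+1$, and let $v$ be $t$-regular. The vector $v'$ is $(t+1)$-regular with probability tending to $1$, and $I_{t+1}$ is bounded. So $h_0$ and $h_1$ both converge pointwise to $e_{t+1}K(\cdot,s_{t+1})$, uniformly in $v$. By \eqref{eq:D} and \eqref{eq:ID}, $I_t(x;v)$ is a fixed affine combination of finitely many values of $h_0$ and $h_1$. Its limit is therefore given by \eqref{eq:exact}, applied to the limiting functions.

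For odd $t$ we have $\theta=\tau(s_t)$, and the limit is $\lambda[1-s_{t+1}e_{t+1}+e_{t+1}]K(x,s_t)$. For even $t$ we have $\theta=\tau(0)$ and $K(\cdot,0)=0$, and the limit is $\lambda e_{t+1}K(x,s_t)$. This proves \eqref{eq:limit}.

Finally, take the initial state with $k$ beliefs equal to $1$ and $n-k$ equal to $y$. Removing one entry $y$ leaves a $1$-regular vector $v$. By \eqref{eq:exch} and \eqref{eq:limit},
\[
Q(1,y)-Q(y,1)=1-y-I_1(y;v)\ \longrightarrow\ (1-y)(1-ye_1)<0 .
\]
For large $k$ the greedy action is thus strictly worse than an action that senses one channel with belief $y$. This is a contradiction. \hfill$\square$

\end{document}
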